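# An Order-Tight Limit on Efficient Online Minimization of the Age of Processed Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** The age of processed information (AoPI) measures how old the newest correctly recognized video frame is. Li et al. gave formulas for it and posed the problem of minimizing its long-term average, under an accuracy constraint, through server selection, video configuration and resource allocation. They describe their polynomial-time method, LBCD, as asymptotically optimal. We determine the order of the smallest optimality gap that an efficient online method can guarantee in their model with i.i.d. slots. The benchmark is the best policy that gives no camera more than $1/k$ of a server and uses recognition accuracy at least $p$. Let $g=1/(k+k^2\sqrt p)$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, every efficient method that meets the accuracy constraint loses a factor $1+\Omega(g)$ in some environment, however long it runs. Conversely, we give an efficient randomized method with ratio $\min\{2.72,\,1+O(g)\}$, up to an arbitrarily small additive term. Without complexity assumptions, we show that splitting a pooled server into proportional servers has the same worst-case order $g$, and that the ratio of LBCD is unbounded.

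## I. Introduction

In edge-assisted video analytics, cameras upload frames to nearby servers, where neural networks process them. A result is useful only if it is both recent and correct. Li et al. [1] capture the two requirements with one metric, the age of processed information (AoPI). They express it in closed form under the first-come-first-serve (FCFS) and preemptive last-come-first-serve (LCFSP) policies. They then minimize it online by Lyapunov-based block coordinate descent (LBCD). Their performance guarantee leaves two questions open.

The first concerns asymptotic optimality. Theorem 4 of [1] bounds the long-term AoPI by $A_{\rm opt}+(1/2+\Phi_{\max})/V$. Here $V$ is a tunable weight and $\Phi_{\max}$ is the largest error made in a one-slot problem. No bound on $\Phi_{\max}$ is given. Since the one-slot objective scales with $V$, the term $\Phi_{\max}/V$ need not vanish. *Can any efficient online method approach the optimum?*

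The second concerns the size of the loss. A camera cannot be divided between servers, and each server has two resources to balance. This should matter less when each camera uses only a small part of a server. *How does the best achievable gap depend on that part, and on the recognition accuracy?*

Both answers involve the quantity $g=1/(k+k^2\sqrt p)$. The benchmark policy gives each camera at most a $1/k$ share of either resource of its server, and uses accuracy at least $p$. For fixed accuracy, $g$ is of order $1/k^2$. It grows to order $1/k$ as $p$ falls to $1/k^2$. The reason is that a camera with low accuracy may best run FCFS near full load, where spare bandwidth cannot make up for missing computation.

The contributions are the following. The first two assume that slots are independent and identically distributed (i.i.d.).

- Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, every efficient online method that meets the accuracy constraint has worst-case ratio $1+\Omega(g)$. This holds for every $k$ and every rational $p$, even if only the video content varies (Theorem 1).
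- An efficient randomized method meets the accuracy constraint and has ratio $\min\{2.72,\,1+367g\}$, plus an additive $1/(2V)$. It does not need to know $k$ or $p$. The ratio $2.72$ also holds against the unrestricted optimum (Theorem 2).
- When all servers have the same bandwidth-to-computation ratio, the worst-case loss relative to the pooled virtual server of [1] is $1+\Theta(g)$ (Theorem 3). LBCD has an unbounded ratio with three heterogeneous servers and identical cameras (Theorem 4).

Section II discusses earlier work and Section III states the model. Section IV proves the lower bound, and Section V gives the matching method. Section VI presents the two unconditional results, and Section VII concludes.

## II. Related Work

**Timeliness with errors.** AoPI is a variant of the age of information [2]. Chen and Huang [3] computed the peak age of M/M/1 queues with delivery errors. Bedewy et al. [4] identified age-optimal service orders in multihop networks. These works take the service rates as given. The allocation problem studied here is that of [1].

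**Server selection and load balancing.** Jošilo and Dán [5] prove NP-hardness and a bounded approximation ratio for a related problem of allocating wireless and computing resources to reduce latency. Minimizing the sum of squared loads on unrelated machines is APX-hard [6] and has a $4/3$-approximation [7]. Our reduction follows the layout of Lenstra, Shmoys and Tardos [8], with one machine per triple, and uses Petrank's gap theorem [9]. Geometric scales are used in a similar way to encode machine eligibility in low-rank scheduling [10].

**Rounding and duality gaps.** Our rounding walk is the unbiased form of iterated rounding [11]–[13]. Shapley–Folkman arguments give first-order bounds on the duality gap of separable problems [14]. Second-order improvements under smoothness are known in equilibrium theory [15]. The passage from one slot to the long term is the drift-plus-penalty method [16], as in [1].

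The load-balancing results do not cover the FCFS cost, which couples the two resources and has a pole at full load. To our knowledge, no earlier work gives matching bounds in $k$ and $p$. The new steps are the two curvature estimates of order $1/\sqrt p$ (Lemmas 1 and 4) and the reduction and rounding built on them.

**Table I. Main notation**

| Symbol | Meaning |
|---|---|
| $N,\ S$ | numbers of cameras and servers |
| $B^s,\ C^s$ | bandwidth and computation capacity of server $s$ |
| $A_n,\ p_n$ | AoPI and accuracy of camera $n$ |
| $\bar A,\ \bar P$ | their averages over the cameras |
| $k,\ p$ | share and accuracy parameters of the benchmark |
| $q(t),\ V$ | virtual queue and weight of the AoPI |

## III. System Model

### A. Frame Uploading and Processing Model

We use the model of [1]. In each slot, camera $n$ is given one server, a resolution $r\in\mathcal R$, a model of size $m\in\mathcal M$, a computation policy, bandwidth $b>0$ and computation $c>0$. Its rates and accuracy are

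$$\lambda=\frac{b\,e_n}{\alpha r^2},\qquad \mu=\frac{c}{\xi(r,m)},\qquad p_n=\zeta_n(r,m)\in(0,1].\tag{1}$$

Here $e_n$ is its spectral efficiency and $\alpha$ is an encoding constant. The workload $\xi$ is convex in $r$ and proportional to $m$. The accuracy function $\zeta_n$ is concave and nondecreasing.

With load $\rho=\lambda/\mu$, the AoPI expressions of [1] for LCFSP and FCFS can be written as

$$A_{\rm L}=\frac{1+1/p_n}{\lambda}+\frac1{p_n\mu},\tag{2}$$

$$A_{\rm F}=\frac{1+1/p_n+\varphi(\rho)}{\lambda},\qquad \varphi(\rho)=\frac{\rho}{1-\rho}-\frac{2\rho^3}{1+\rho}.\tag{3}$$

We take (2) and (3) as the definition of the objective, with $A_{\rm F}=\infty$ for $\rho\ge1$. For $\rho<1$ we have $0\le\varphi(\rho)\le\rho/(1-\rho)$.

### B. Problem Formulation

The *state* of a slot lists the capacities and all data in (1) as binary-encoded rationals. A *decision* makes the above choices for all cameras, within the capacities $(B^s,C^s)$ of every server. An *environment* draws states i.i.d. from a distribution with finite support. An online method sees the current state and then decides. The problem is

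$$\textbf{(P1)}\quad\min\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\bar A_t\quad\text{s.t.}\quad\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\bar P_t\ge P_{\min}.$$

A method that satisfies the constraint is *admissible*. The one-slot problem, for weights $V>0$ and $q\ge0$, is

$$\textbf{(P2)}\quad\min\ V\bar A-q\bar P.$$

Let $k\ge1$ be an integer and let $p\in(0,1]$. In a *$(k,p)$-decision*, every camera has accuracy at least $p$ and receives at most $1/k$ of each capacity of its server. Let $A_{\rm opt}(k,p)$ be the infimum of $\mathbb E\bar A$ over admissible stationary randomized policies that use only such decisions. Removing this restriction gives the usual benchmark $A_{\rm opt}$ [16]. It equals $A_{\rm opt}(1,p)$ for small enough $p$. The restriction applies only to the benchmark, so online methods may use any decision. Throughout,

$$g=\frac1{k+k^2\sqrt p}.$$

Let $L$ be the encoding length of a state and let $Q$ be a polynomial. A method is *$Q$-bounded* if, in every slot, it obtains its decision by applying a Boolean circuit of size at most $Q(L)$ to the current state. The circuit may be random, and may depend in any way on earlier slots and on the state distribution. A method is *efficient* if it is $Q$-bounded for some $Q$. This covers all methods with polynomial time and memory per slot, and it allows unlimited training between slots.

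## IV. Lower Bound Analysis

In this section $k$ and a rational $p$ are fixed. The *cost* of camera $n$ is $pA_n$. For accuracy $p$, put $a(\lambda,\mu)=p\min\{A_{\rm F},A_{\rm L}\}$. This function is continuous and homogeneous of degree $-1$. Since FCFS requires $\lambda<\mu$, it satisfies

$$a(\lambda,\mu)\ge\max\{(1+p)/\lambda,\ 1/\mu\}.\tag{4}$$

### A. Trading Transmission for Computation

We first find an operating point at which a camera gains little from a change in the relative prices of the two resources. Let $K=80\cdot21^2$.

**Lemma 1.** *There are $\lambda_0,\mu_0>0$ and $u_0\in[1/24,23/24]$ such that $a(\lambda_0,\mu_0)=1$ and, for all $b,c>0$ and $u\in[0,1]$,*

$$a(\lambda_0b,\mu_0c)\,\big(ub+(1-u)c\big)\ge1-K\sqrt p\,(u-u_0)^2.\tag{5}$$

*Proof:* By (4), the level set $\Gamma=\{a=1\}$ is a closed subset of $[1,\infty)^2$. Define the concave function

$$H(\theta)=\inf_{(\lambda,\mu)\in\Gamma}\big(\theta\lambda+(1-\theta)\mu\big),\qquad\theta\in[0,1].$$

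By (3), $a(1,1+\sqrt p)\le1+p+\sqrt p\le1+2\sqrt p$. Scaling this point onto $\Gamma$ gives

$$1\le H\le(1+2\sqrt p)(1+\sqrt p)\le1+5\sqrt p.$$

We use the standard device of touching $H$ from below by a parabola. Let $\theta_0$ minimize $H(\theta)+80\sqrt p\,(\theta-1/2)^2$ on $[1/4,3/4]$. Outside that interval the expression exceeds $1+5\sqrt p$, so $\theta_0$ is a minimizer on all of $[0,1]$.

Let $(\lambda_0,\mu_0)\in\Gamma$ attain $H(\theta_0)$, and put $D(\theta)=\theta\lambda_0+(1-\theta)\mu_0$. Then

$$H(\theta_0)+80\sqrt p\,\big[(\theta_0-\tfrac12)^2-(\theta-\tfrac12)^2\big]\le H(\theta)\le D(\theta),$$

with equality at $\theta_0$. The line $D$ is therefore tangent to the parabola on the left, so that parabola equals $D(\theta)-80\sqrt p(\theta-\theta_0)^2$. Since $D\ge1$,

$$H(\theta)/D(\theta)\ge1-80\sqrt p\,(\theta-\theta_0)^2.\tag{6}$$

From $D(\theta_0)\le6$ we get $1\le\lambda_0,\mu_0\le21$. The map $u=\theta\lambda_0/D(\theta)$ is a bijection of $[0,1]$ with derivative $\lambda_0\mu_0/D^2\ge1/21$. Let $u_0$ be the image of $\theta_0$. Then $u_0$ and $1-u_0$ are at least $1/24$, and $|\theta-\theta_0|\le21|u-u_0|$.

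By homogeneity, $a(\lambda_0b,\mu_0c)(\theta\lambda_0b+(1-\theta)\mu_0c)\ge H(\theta)$. Dividing by $D(\theta)$ and applying (6) gives (5). $\square$

### B. Cost of an Unbalanced Server

A camera has *demand* $(w,v)$ if its accuracy is $p$ and an allocation $(b,c)$ gives it the rates $(b/w,c/v)$. It belongs to one of the following types if its demand is at least the listed pair in both coordinates.

| Type $z$ | Demand | Weight |
|---|---|---|
| 0: ordinary | $(1/\lambda_0,\ 1/\mu_0)$ | $1$ |
| 1: transmission-heavy | $\big(u_0/(4+4p),\ 0\big)$ | $u_0/2$ |
| 2: computation-heavy | $(0,\ 1-u_0)$ | $1-u_0$ |

The numbers are chosen so that two cameras of type 1 and one of type 2 together replace one ordinary camera. Put $\gamma=kg/(128K)$.

**Lemma 2.** *Let a server have capacities $(k,k+d)$, where $d\in\{0,1/2\}$. Suppose it hosts $j$ cameras of type 0, $i\le2$ of type 1 and $l\le1$ of type 2, with total weight $W$. Put $\iota=i/2-l+d$ and $k_d=k+(1-u_0)d$. The total cost $F$ of these cameras satisfies*

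$$F\ge2W-k_d+2\gamma\cdot\mathbf 1\{\iota\ne0\}.$$

*Proof:* Fix $u\in[0,1]$. By (4) and (5), a camera of type $z$ with allocation $(b,c)$ satisfies $\sqrt{pA_n(ub+(1-u)c)}\ge\sigma_z$, where

$$\sigma_0=1-K\sqrt p(u-u_0)^2,\qquad\sigma_1=\tfrac12\sqrt{u_0u},\qquad\sigma_2=\sqrt{(1-u_0)(1-u)}.$$

For type 0 we used $\sqrt x\ge x$ on $[0,1]$. For $h>0$, the AM–GM inequality gives $pA_n+h^2(ub+(1-u)c)\ge2h\sigma_z$. Summing over the cameras,

$$F\ge2h(j\sigma_0+i\sigma_1+l\sigma_2)-h^2\big(k+(1-u)d\big).\tag{7}$$

At $u=u_0$, each $\sigma_z$ equals the weight of type $z$. Taking $h=1$ gives $F\ge2W-k_d$, which settles the case $\iota=0$.

If $j\ge2k+1$, take $u=u_0$ and $h=2$. Then $F-(2W-k_d)\ge2W-3k_d\ge1\ge2\gamma$.

In the remaining case, $j\le2k$ and $|\iota|\ge1/2$. Take $h=1$ and $u=u_0+\tau$ with $|\tau|\le1/24$. The inequality $\sqrt{1+x}\ge1+x/2-x^2/2$, valid for $x\ge-1$, gives

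$$2\sigma_1\ge u_0+\tau/2-12\tau^2,\qquad\sigma_2\ge1-u_0-\tau/2-12\tau^2.$$

Hence (7) yields $F\ge2W-k_d+\iota\tau-M\tau^2$, with $M=4Kk\sqrt p+48$. Choose $\tau=\operatorname{sign}(\iota)/(4M)$. The last two terms then sum to at least $1/(16M)$. This is at least $2\gamma$, because $M\le4K(1+k\sqrt p)$. $\square$

A full server has cost about $k$. An imbalance of the size of one camera thus adds a fraction $\Omega(g)$ to it.

### C. Hardness of One Slot

An instance of three-dimensional matching has three disjoint sets of $\ell$ elements each, and $S$ triples containing one element from each set. We use the following result.

**Petrank's theorem [9].** *There is $\varepsilon_0\in(0,1)$ such that, when every element lies in at most three triples, it is NP-hard to distinguish instances with a perfect matching (yes-instances) from instances in which every matching has at most $(1-\varepsilon_0)\ell$ triples (no-instances).*

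We may assume that every element lies in some triple, so $\ell\le S\le3\ell$. Put $\beta=\varepsilon_0g/(128K)$, and define the *score* of a decision as

$$\Psi=\sum_n\big[pA_n+8(1-p_n/p)\big].\tag{8}$$

**Lemma 3.** *A matching instance can be mapped in polynomial time to a state with the following properties.*

1. *All accuracies are at most $p$, and every decision has $\Psi\ge kS$.*
2. *For a yes-instance, some $(k,p)$-decision has $\Psi\le(1+\beta/8)kS$.*
3. *For a no-instance, every decision has $\Psi\ge(1+\beta)kS$.*

*States with the same $(\ell,S)$ differ only in their accuracy functions.*

*Proof:* **Construction.** There is one server for each triple. Each element of the first set gives a camera of type 2, and each element of the other two sets gives a camera of type 1. For such a camera $n$, let $J_n$ be the set of triples containing its element. Add $kS-\ell$ cameras of type 0, with $J_n=\{1,\dots,S\}$. The total weight is $kS$.

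Let $\nu>0$ be a small rational, fixed below. For each type $z$, choose positive rationals $(w_z,v_z)$ that are at least the listed demand and exceed it by at most $\nu^2$. These constants depend only on $k$ and $p$. Let $\Lambda$ be the least integer with

$$\Lambda\ge\max\Big\{2S,\ \frac{\max_zv_z}{\min_zv_z},\ \frac{4k}{\min_z\min\{w_z,v_z\}}\Big\}.$$

Set $\alpha=1$, $\xi(r,m)=r^2m$, and

$$B^s=k\Lambda^{2s},\quad C^s=k\Lambda^{-2s},\quad r_{z,s}=\Lambda^{s+2zS},\quad m_{z,s}=v_z\Lambda^{-4(s+zS)}.$$

The sets $\mathcal R$ and $\mathcal M$ consist of all the $r_{z,s}$ and all the $m_{z,s}$. Distinct members of either set differ by a factor of at least $\Lambda$.

A camera of type $z$ has $e_n=\Lambda^{4zS}/w_z$. With the configuration $(r_{z,s},m_{z,s})$, its rates are

$$\lambda=\frac{b}{w_z\Lambda^{2s}},\qquad\mu=\frac{c}{v_z\Lambda^{-2s}}.\tag{9}$$

On server $s$ we measure the two resources in units of $\Lambda^{2s}$ and $\Lambda^{-2s}$. The capacities are then $(k,k)$, and this configuration has demand $(w_z,v_z)$.

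The accuracy function of a camera $n$ of type $z$ is

$$\zeta_n(r,m)=p\cdot\max\Big\{\sum_{s\in J_n}\pi_s:\ \pi\ge0,\ \sum_{s\in J_n}\pi_s\le1,\ \sum_{s\in J_n}\pi_s\,(r_{z,s},m_{z,s})\le(r,m)\Big\}.$$

It is positive, concave, nondecreasing and at most $p$. Say that $(r,m)$ *covers* $s$ if $s\in J_n$ and $(r,m)\ge(r_{z,s},m_{z,s})$. A configuration that covers some $s$ has accuracy $p$. Any other configuration in $\mathcal R\times\mathcal M$ forces every $\pi_s\le1/\Lambda$, so its accuracy is at most $p/2$.

**Property 2.** On each server of a perfect matching, place its three element cameras and $k-1$ ordinary cameras. On each other server, place $k$ ordinary cameras. A camera of type $z$ on server $s$ uses $(r_{z,s},m_{z,s})$. Types 0, 1 and 2 receive, respectively,

$$(1-\nu,\ 1-\nu),\qquad\big(\tfrac{1-\nu}2,\ \tfrac\nu2\big),\qquad\big(\tfrac\nu2,\ 1-\nu\big).\tag{10}$$

This is a $(k,p)$-decision. Let type 0 use the better of the two policies, and let the other types use LCFSP. As $\nu\to0$, the cost of each camera tends to its weight, by (2) and the continuity of $a$. Fix $\nu$ so that each cost is at most $1+\beta/8$ times the weight.

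**Properties 1 and 3.** Consider any decision. Call a camera *proper* if its configuration covers its own server. A proper camera has at least the demand listed for its type.

An improper camera contributes at least 4 to (8). This is clear if its accuracy is at most $p/2$. Otherwise its configuration covers some $s$, while it is on a server $s'\ne s$. By (9), $\lambda\le k/(w_z\Lambda^2)$ if $s'<s$, and $\mu\le k/(v_z\Lambda^2)$ if $s'>s$. Its cost is then at least 4 by (4). In all cases it contributes at least twice its weight plus $\gamma$.

Call a server *complete* if all three cameras of its triple are on it and proper. The complete servers form a matching. Let $U$ be the number of elements that this matching misses. The camera of a missed element is either improper, or on a server with exactly one or two proper element cameras. Such a server has $\iota=i/2-l\ne0$.

Apply Lemma 2 with $d=0$ to the proper cameras of each server, and add the contributions of the improper cameras. This gives

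$$\Psi\ge2kS-kS+\gamma U,$$

which proves Property 1. For a no-instance, $U\ge3\varepsilon_0\ell\ge\varepsilon_0S$, so $\gamma U\ge\beta kS$. $\square$

Put $c_*=\varepsilon_0/(512K)$, so that $c_*g=\beta/4$. This is an absolute constant.

**Corollary 1.** *For every rational $V>0$ and $q=8V/p^2$, it is NP-hard to solve (P2) within additive error $c_*gVA^*$, where $A^*$ is the infimum of $\bar A$ over $(k,p)$-decisions.*

*Proof:* We have $\Psi=(Np/V)(V\bar A-q\bar P)+8N$. On a yes-instance, such a solution has $\Psi\le(1+\beta/4)(1+\beta/8)kS<(1+\beta)kS$. On a no-instance, no decision has so small a score. $\square$

Thus raising $V$ does not remove the worst-case term $\Phi_{\max}/V$.

### D. Hardness in the Long Term

One-slot hardness does not by itself limit a method that can learn over infinitely many slots. The next theorem does.

**Theorem 1.** *Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. For every integer $k\ge1$, rational $p\in(0,1]$ and polynomial $Q$, there is an environment with $P_{\min}=p$ and $A_{\rm opt}(k,p)<\infty$ in which every admissible $Q$-bounded method has long-term AoPI at least*

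$$(1+c_*g)\,A_{\rm opt}(k,p).$$

*Only the accuracy functions vary between slots.*

*Proof:* We obtain a hard distribution by a standard covering argument (compare [17]). Say that a circuit *solves* a state from Lemma 3 if it outputs a decision with $\Psi<(1+\beta)kS$. This can be checked in polynomial time.

Suppose that, for all $(\ell,S)$, every nonempty set of yes-instances has a circuit of size $Q(L)$ that solves at least half of its members. There are at most $\ell^{3S}$ instances. By repeatedly removing the solved ones, we find $O(\ell\log\ell)$ circuits that together solve all yes-instances. No circuit solves a no-instance. Running these circuits and checking their outputs decides Petrank's problem with polynomial-size circuits, contrary to the assumption.

So, for some $(\ell,S)$, there is a set of yes-instances on more than half of which every circuit of size $Q(L)$ fails. Let the environment be uniform on this set.

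The circuit used in a slot is independent of the state of that slot. By Property 1, $\mathbb E\Psi\ge(1+\beta/2)kS$ in every slot. For an admissible method, the time average of the expected accuracy terms in (8) tends to zero. Its long-term AoPI is therefore at least $(1+\beta/2)kS/(pN)$.

By Property 2, $A_{\rm opt}(k,p)\le(1+\beta/8)kS/(pN)$. The ratio of these two bounds is at least $1+\beta/4$. $\square$

Since $A_{\rm opt}\le A_{\rm opt}(k,p)$, no efficient method is asymptotically optimal for (P1) under this assumption.

## V. Online Algorithm Design

We now match Theorem 1 with a method that we call Lyapunov-based relaxation and rounding (LRR). In each slot it solves a linear relaxation of (P2) and rounds the solution without bias. Cameras that are placed early absorb the rounding error. Their first-order losses cancel in expectation, so only a curvature term remains.

### A. Lyapunov Framework

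As in [1], we track the accuracy deficit by

$$q(1)=0,\qquad q(t+1)=\max\{q(t)+P_{\min}-\bar P_t,\ 0\},\tag{11}$$

and consider (P2) with $q=q(t)$ in slot $t$.

A camera need not use all the bandwidth reserved for it. Accordingly, define $\hat A=A_{\rm L}$ under LCFSP and $\hat A(\lambda,\mu)=\min_{0<\lambda'\le\lambda}A_{\rm F}(\lambda',\mu)$ under FCFS. Since $\rho^2(1-\rho)^2\le1/16$,

$$\varphi'(\rho)=\frac1{(1-\rho)^2}-\frac{\rho^2(6+4\rho)}{(1+\rho)^2}\ge\frac1{(1-\rho)^2}-6\rho^2\ge\frac{5}{8(1-\rho)^2}.\tag{12}$$

Hence $\hat A$ is nonincreasing in both rates. It is also homogeneous of degree $-1$.

**Lemma 4.** *Let $x,y$ be random variables with mean zero, $|x|,|y|\le\delta\le1/2$, and $\mathbb Ex^2,\mathbb Ey^2\le\delta^2/4$. For either policy and any accuracy at least $p$,*

$$\mathbb E\,\hat A\big(\lambda(1+x),\mu(1+y)\big)\le\Big(1+\min\Big\{\delta,\frac{10\delta^2}{\sqrt p}\Big\}\Big)\hat A(\lambda,\mu).$$

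*Proof:* The factor on the right is nonincreasing in $p$, so we may assume that the accuracy equals $p$.

Put $X=\max\{0,-x,-y\}$. By monotonicity and homogeneity, $\hat A$ grows by a factor of at most $1/(1-X)\le1+2X$. Also $\mathbb EX\le(\mathbb E|x|+\mathbb E|y|)/2\le\delta/2$. This gives the factor $1+\delta$, so it remains to treat $\delta\le\sqrt p/10$.

We have $\mathbb E[1/(1+x)]=1+\mathbb E[x^2/(1+x)]\le1+\delta^2$, and likewise for $y$. By (2), this settles LCFSP.

For FCFS, replace $\lambda$ by the minimizer $\lambda'$. It then suffices to bound the growth of $A_{\rm F}$. Put

$$\Omega=1+1/p+\varphi(\rho),\qquad\psi=\frac\rho{1-\rho},\qquad\kappa=\frac{\rho\varphi'(\rho)}\Omega.$$

At the minimizer, $\partial A_{\rm F}/\partial\lambda=(\rho\varphi'-\Omega)/\lambda^2\le0$, so $\kappa\in[0,1]$. By (12), $\psi(1+\psi)\le1.6\,\rho\varphi'\le1.6\,\Omega$. Moreover,

$$1+\frac1p\ge\rho\varphi'-\varphi=\psi^2-\frac{\rho^3(4+2\rho)}{(1+\rho)^2}\ge\psi^2-\frac32,$$

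so $\psi\le2/\sqrt p$.

The new load is $\rho(1+\Delta)$, where $\Delta=(x-y)/(1+y)$. Since $\psi|\Delta|\le4/9$, we have $1-\rho(1+\Delta)=(1-\rho)(1-\psi\Delta)>0$. At the new load, the first term of $\varphi$ exceeds its tangent at $\rho$ by exactly

$$\frac{(1+\psi)\psi^2\Delta^2}{1-\psi\Delta}\le\frac{5.76\,\Omega\Delta^2}{\sqrt p}.$$

The second term, $-2\rho^3/(1+\rho)$, is concave and lies below its tangent. So $A_{\rm F}$ grows by a factor of at most

$$\frac{1+\kappa\Delta+5.76\,\Delta^2/\sqrt p}{1+x}\le\frac{1-\kappa}{1+x}+\frac\kappa{1+y}+\frac{8(x-y)^2}{\sqrt p},$$

where we used $1+x,\,1+y\ge0.9$. Since $\mathbb E(x-y)^2\le\delta^2$, the expectation is at most $1+\delta^2+8\delta^2/\sqrt p$. $\square$

### B. Subproblem 1: Fractional Configuration and Allocation

Fix $k$ and $p$. An *option* $o$ specifies a camera, a server, a configuration with accuracy $p_o\ge p$, a computation policy, and shares $b_o,c_o\in(0,1/k]$ of that server's capacities. Let $\hat A_o$ be the resulting value of $\hat A$.

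Given a finite list of options, a *fractional decision* is a vector $f\ge0$ such that, for all $n$ and $s$,

$$\sum_{o\text{ of }n}f_o=1,\qquad\sum_{o\text{ at }s}f_ob_o\le1,\qquad\sum_{o\text{ at }s}f_oc_o\le1.\tag{13}$$

Put $R=\min\{2+1/\sqrt2,\ 1+366g\}$ and $G=1000N^3$. LRR lists all options whose shares are multiples of $1/(G+N)$. It then solves the polynomial-size linear program

$$\min\ \frac1N\sum_of_o\,(VR\hat A_o-qp_o)\quad\text{s.t. (13)}.\tag{14}$$

### C. Subproblem 2: Edge Server Selection

**Lemma 5.** *Given a fractional decision, one can in polynomial time select one option per camera at random and adjust the selected shares so that:*

1. *all capacities are respected;*
2. *option $o$ is selected with probability $f_o$;*
3. *the expected sum of $\hat A$ over the cameras is at most $R\sum_of_o\hat A_o$.*

*Proof:* We give one procedure for each term in $R$.

**Independent rounding.** Let the cameras select their options independently. On each nonempty server, divide all shares by the larger of its two loads. This multiplies each $\hat A$ by that load.

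Given that a camera selects server $s$, the larger load is at most $1+\max\{U,U'\}$, where $U$ and $U'$ are the two loads of the other cameras. Both have mean at most 1, and

$$\operatorname{Var}(U-U')\le\sum_{o\text{ at }s}f_o(b_o-c_o)^2\le2.$$

Hence $\mathbb E\max\{U,U'\}\le1+\frac12\sqrt{\operatorname{Var}(U-U')}\le1+1/\sqrt2$. This gives the factor $2+1/\sqrt2$, which equals $R$ when $k\le11$.

**Dependent rounding, for $k\ge12$.** Call a variable *floating* if $0<f_o<1$. Call a server *active* if it has at least five floating variables. Suppose that $h>0$ variables are floating. At most $h/2$ cameras have a floating variable, and at most $h/5$ servers are active.

Since $h/2+2h/5<h$, some nonzero direction in the floating variables preserves every camera's sum and both loads of every active server. The line through $f$ in this direction meets the unit cube in a segment. Move to one of its endpoints, with probabilities that make the expected move zero. Repeat until $f$ is integral. Each step fixes a variable, and $f$ is a martingale, which proves item 2.

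Fix a server, and condition on the history up to the first time it is not active. Its loads have not changed up to that time. Let $I$ be its options that then have value 1, and let $J$ be its at most four floating options.

Let $U\in[0,4/k]$ be the total bandwidth share of the options of $J$ that are eventually selected. Its conditional mean is the current value $\bar U=\sum_Jf_ob_o$, and $\sum_Ib_o\le1-\bar U$. Leave the shares in $J$ unchanged, and multiply the bandwidth shares in $I$ by

$$1+x=\frac{1-U}{1-\bar U}.$$

The total bandwidth share is then at most 1. The variable $x$ has conditional mean zero and lies in an interval of length at most $\delta=4/(k-4)$. So $|x|\le\delta$ and $\mathbb Ex^2\le\delta^2/4$. Adjust the computation shares by a factor $1+y$ in the same way.

We have $\delta\le6/k\le1/2$. By Lemma 4, the expected $\hat A$ of each option in $I$ grows by a factor of at most

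$$1+\min\Big\{\frac6k,\ \frac{360}{k^2\sqrt p}\Big\}\le1+366g.$$

The options in $J$ keep their values $\hat A_o$. Summing over the servers and using item 2 proves item 3. $\square$

### D. Analysis of LRR

**Algorithm 1 (LRR).** In each slot $t$:

1. Observe the state.
2. For each $k\in\{1,\dots,N\}$ and each accuracy value $p$ in the state, solve (14) with $q=q(t)$. If it is feasible, round an optimal vertex by Lemma 5.
3. Apply the resulting decision with the smallest value of $V\bar A-q(t)\bar P$.
4. Update the queue by (11).

Two points concern precision.

- Evaluating $\hat A$ means minimizing a univariate rational function of fixed degree. With $\eta=N/G$, we attain $\hat A$ within a factor $1+\eta$ in polynomial time. In (14), we replace $R\hat A_o$ by a rational between $(1+\eta)R\hat A_o$ and $(1+\eta)^2R\hat A_o$.
- The past enters only through $q(t)/V$. Two vertices of (13), or two rounded decisions, can change order only at a value of this ratio that has polynomial length. So $q(t)/V$ may be replaced by a number of polynomial length without changing any comparison.

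LRR is therefore efficient in the sense used in Theorem 1.

**Theorem 2.** *Fix an environment and $V>0$. For every $k\in\{1,\dots,N\}$ and every $p$ with $A_{\rm opt}(k,p)<\infty$, put $R'=\min\{2.72,\ 1+367g\}$. For all $T$, LRR satisfies*

$$\frac1T\sum_{t=1}^T\mathbb E\bar A_t\le R'A_{\rm opt}(k,p)+\frac1{2V},$$

$$\frac1T\sum_{t=1}^T\mathbb E\bar P_t\ge P_{\min}-\sqrt{\frac{1+2VR'A_{\rm opt}(k,p)}T}.$$

*Proof:* Fix a state and a $(k,p)$-decision with averages $\bar A^*$ and $\bar P^*$. Replace each of its shares $b$ by $\lceil Gb\rceil/(G+N)$. The new shares sum to at most 1 on each server. Each is at least $b/(1+\eta)$, and at most $1/k$ because $k\le N$.

This gives a feasible point of (14) for $k$ and the smallest accuracy value $p'\ge p$ in the state. Replacing $p$ by $p'$ does not increase $R$. Since $\eta=1/(1000N^2)$ and $g\ge1/(2N^2)$, we have $(1+\eta)^3R\le R+9\eta\le R'$. By Lemma 5, the decision of LRR satisfies

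$$\mathbb E[V\bar A-q\bar P]\le VR'\bar A^*-q\bar P^*.\tag{15}$$

Now take an admissible stationary policy that uses $(k,p)$-decisions and has mean AoPI $A$. The state of slot $t$ is independent of $q(t)$. Averaging (15) gives

$$\mathbb E[V\bar A_t-q(t)\bar P_t\mid q(t)]\le VR'A-q(t)P_{\min}.$$

By (11), $\frac12\big(q(t+1)^2-q(t)^2\big)\le\frac12+q(t)(P_{\min}-\bar P_t)$. Combining these inequalities and summing over $t$,

$$\tfrac12\mathbb E\,q(T+1)^2+V\sum_{t=1}^T\mathbb E\bar A_t\le T\big(\tfrac12+VR'A\big).$$

Letting $A$ decrease to $A_{\rm opt}(k,p)$ gives the first bound. The second follows from $q(T+1)\ge\sum_{t\le T}(P_{\min}-\bar P_t)$ and Jensen's inequality. $\square$

Under the assumption of Theorem 1, the best ratio that efficient admissible methods can guarantee against $A_{\rm opt}(k,p)$ is therefore

$$1+\Theta\Big(\frac1{k+k^2\sqrt p}\Big),$$

with absolute implied constants.

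## VI. Examples and Discussions

### A. Comparison with the Virtual Edge Server

LBCD first allocates resources on a virtual server that holds the total capacities. The rate $g$ also describes the loss relative to this server, with no complexity assumption.

**Theorem 3.** *Suppose that all servers have the same ratio $B^s/C^s$. Consider a decision for the virtual server with average AoPI $A$, in which each camera has accuracy at least $p$ and receives at most $1/k$ of each capacity of the smallest real server. Then some real decision with the same accuracies has average AoPI at most $(1+366g)A$.*

*Conversely, for every $k$ and rational $p$, there is such an instance with two identical servers in which every real decision with $\bar P\ge p$ has average AoPI at least $(1+c_*g)A$.*

*Proof:* Assign each camera, with its virtual allocation, to server $s$ with the fraction $B^s/\sum_{s'}B^{s'}$. This satisfies (13), and Lemma 5 gives the first claim.

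For the second claim, use the configurations and accuracy functions of Lemma 3 with $S=1$ and $J_n=\{1\}$. Take $2k$ ordinary cameras and one computation-heavy camera. Their total weight is $W=2k+1-u_0\le3k$. Take two servers with capacities $(k,k+1/2)$, in the units for $s=1$. The allocations (10) fit on the virtual server and have total cost at most $(1+\beta/8)W$.

In a real decision with $\bar P\ge p$, every camera has accuracy $p$, and hence at least the demand listed for its type. In Lemma 2, one server has $\iota=1/2$ and the other has $\iota=-1/2$. The total cost is thus at least $W+4\gamma\ge(1+\beta)W$. The ratio of the two costs is at least $1+\beta/4$. $\square$

### B. Comparison with LBCD

LBCD places each camera on the first server with room for its virtual allocation. If there is none, it chooses the server with the most remaining resources. It then reallocates within each server.

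**Theorem 4.** *For every $N\ge10$ and rational $\epsilon\in(0,1]$, there is a constant environment with three servers and $N$ identical cameras with the following property. If LBCD solves its virtual-server problem exactly, then for every $V$ its AoPI is at least $A_{\rm opt}(N,1)/(1200\epsilon)$.*

*Proof:* Use one configuration, with accuracy 1, $\lambda=b$ and $\mu=c$. At accuracy 1 we have $A_{\rm F}\ge A_{\rm L}=2/b+1/c$. Let the servers have capacities $(1,\epsilon)$, $(\epsilon,1)$ and $(1,1)$. The virtual optimum gives each camera $(2+\epsilon)/N$ of both resources.

Suppose that the first two servers receive fewer than $N/10$ cameras in total. When the third server receives its last camera, it already holds at least $0.8N$ cameras. Both of its remaining capacities are then at most $-0.6$, while those of the first server are at least $0.7$ and $-0.3$. The third server neither has room nor has the most remaining resources, which is a contradiction.

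So one of the first two servers holds at least $N/20$ cameras. They share an amount $\epsilon$ of one resource. By the Cauchy–Schwarz inequality, their total AoPI is at least $N^2/(400\epsilon)$. In contrast, dividing the third server equally among all cameras is an $(N,1)$-decision with total AoPI $3N^2$. $\square$

On these instances, Theorem 2 gives LRR the ratio $1+O(1/N^2)$ against the same benchmark.

## VII. Conclusion and Future Work

For the AoPI problem of [1] with i.i.d. slots, we compared efficient online methods with policies that use shares at most $1/k$ and accuracy at least $p$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, the smallest relative gap that can be guaranteed is $\Theta\big(1/(k+k^2\sqrt p)\big)$. The same order describes, unconditionally, the worst-case cost of splitting a virtual server into proportional servers.

These are worst-case results. The constants in the upper and lower bounds are far apart, and we have not evaluated LRR experimentally. The environments of Theorem 1 use many configurations and exponentially different capacities. It remains open to find the sharp constants, and to determine the best gap when the number of configurations is bounded and the number of servers is not.
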